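# Linear programming models for portfolio selection with the least number of criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A portfolio is equitably efficient if no feasible portfolio dominates it in the sense of second degree stochastic dominance. For $m$ equally probable scenarios, Ogryczak identified these portfolios with the efficient solutions of a linear program with $m$ criteria. In this paper the least number of criteria is determined for linear models that may use auxiliary variables but do not depend on the returns or on the side constraints. We consider $n$ securities, $3\le n\le m$, without short sales and with returns scaled to $[-1,1]$. For real data and arbitrary scenario probabilities, $n$ criteria and $O(m^2)$ inequalities suffice, and no model with fewer criteria is exact. If the returns, probabilities and constraint coefficients have $B$-bit precision, two criteria and $O(m^2+n^2(B+\log n))$ inequalities suffice. Thus one bicriteria linear program of polynomial size generates all the equitably efficient portfolios and no others. For $k$ criteria, $2\le k<n$, and $B\ge 4m^2$, the least number of inequalities is shown to be of order $n(n-k)B$.

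**Keywords:** portfolio selection, multiple criteria, linear programming, stochastic dominance, number of criteria

## 1. Introduction

We study an investment over a single period. Capital is divided among $n$ securities, whose rates of return depend on which of $m$ scenarios occurs. The investor prefers more to less and is averse to risk, but nothing else is known about the preferences. A model should then offer every portfolio that is nondominated with respect to second degree stochastic dominance, and no other.

Ogryczak [15, corollary 2] built such a model for equally probable scenarios. It is a linear program with $m$ criteria, namely the sums of the $i$ smallest outcomes for $i=1,\dots,m$. Equivalently [15, proposition 6], the nondominated portfolios are the maximizers of ordered weighted averages (OWA) with $m$ positive, strictly decreasing weights. Later work reduced the number of constraints, to $O(m^2)$ for the OWA problem (Ogryczak and Śliwiński [18]) and to $O(m\log m)$ by means of sorting networks (Goemans [7]). The number of criteria has remained $m$; see Roman et al. [21] and the recent study by Eichfelder et al. [5].

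With unequal probabilities, the same approach needs a criterion for every probability of an event, and there may be $2^m-1$ of these (cf. Ogryczak [16]). The known mean-risk models and the models with a few fixed tolerance levels reach, in general, only a part of the efficient set (Ruszczyński and Vanderbei [22], Mansini et al. [13]). The whole set has been described with binary variables (Rodríguez Longarela [20]). General methods for removing criteria exploit linear dependence among them (Gal and Leberling [6], Löhne and Zillmann [12]), whereas the $m$ criteria of [15] are linearly independent functions of the outcomes.

Let the scenarios $i\in I=\{1,\dots,m\}$ have probabilities $p_i>0$, and let $\mathbf R=(r_{ij})$ be the $m\times n$ matrix of returns. We assume throughout that $3\le n\le m$ and $|r_{ij}|\le1$. For real data the latter is only a normalization, since scaling $\mathbf R$ does not affect dominance. We write $d=n-1$, and logarithms are binary. Portfolios form a nonempty set
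$$Q=\Big\{\mathbf x\in\mathbb R^n:\ \mathbf x\ge\mathbf 0,\ \sum_{j=1}^n x_j=1,\ \mathbf{Ax}\ge\mathbf b\Big\}.$$
A portfolio generates the achievement vector $\mathbf y=\mathbf{Rx}\in[-1,1]^m$. Put $F_{\mathbf y}(t)=\sum_i p_i(t-y_i)_+$. We write $\mathbf y'\succeq\mathbf y$ if $F_{\mathbf y'}(t)\le F_{\mathbf y}(t)$ for all $t$, and $\mathbf y'\succ\mathbf y$ if, in addition, $F_{\mathbf y'}\ne F_{\mathbf y}$. A portfolio $\mathbf x^0$ is *equitably efficient* if no $\mathbf x\in Q$ satisfies $\mathbf{Rx}\succ\mathbf{Rx}^0$. For equal probabilities this is the solution concept of [15].

A *model* with $k$ criteria consists of a polyhedron $P$ of pairs $(\mathbf y,\mathbf u)$, where $\mathbf u$ is a vector of auxiliary variables, and a linear map $\mathbf G$ with values in $\mathbb R^k$. Its *size* is the number of inequalities defining $P$; equations are not counted. For an instance $(\mathbf R,Q)$ it gives the multiple criteria linear program
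$$\max\{\mathbf G(\mathbf y,\mathbf u):\ (\mathbf y,\mathbf u)\in P,\ \mathbf y=\mathbf{Rx},\ \mathbf x\in Q\}.\tag{1}$$
The model is *exact* for the instance if the portfolios occurring in efficient (Pareto-optimal) solutions of (1) are precisely the equitably efficient ones. As in [15], the model may depend on the dimensions and the probabilities, but not on $\mathbf R$, $\mathbf A$ or $\mathbf b$.

An instance has *precision* $B$ if $D\mathbf R$ is integer for some positive integer $D\le2^B$, and the entries of $\mathbf A$ are integers of absolute value at most $2^B$. The vector $\mathbf b$ is unrestricted. A model intended for such instances may depend on $B$.

We prove that the least number of criteria in a model exact for all instances is $n$, whatever the number of scenarios and their probabilities. For instances of precision $B$, with probabilities having a common denominator at most $2^B$, two criteria suffice. Both models have polynomial size.

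The paper has the following structure. Section 2 develops a model with $2n-1$ criteria in which the weights select the tolerance levels. Section 3 gives a technique for removing criteria and reduces their number to $n$. Section 4 derives the bicriteria model and a one-parameter family of OWA weights. Section 5 contains the matching lower bounds.

## 2. The model

We repeatedly use the *weighting theorem* (Isermann [11]): a feasible solution of a multiple criteria linear program is efficient if and only if it maximizes some combination of the criteria with all weights positive. The theorem also covers criteria that are minima of finitely many linear functions, as one sees by introducing a variable for each criterion.

For $0\le\alpha\le1$, the absolute Lorenz curve is given by
$$L_\alpha(\mathbf y)=\min\Big\{\boldsymbol\pi\cdot\mathbf y:\ \mathbf 0\le\boldsymbol\pi\le\mathbf p,\ \sum_i\pi_i=\alpha\Big\}=\max_t\,\big[\alpha t-F_{\mathbf y}(t)\big].\tag{2}$$
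The two expressions are dual linear programs, and the maximum is attained at one of the outcomes $y_i$. Moreover, $\mathbf y'\succeq\mathbf y$ if and only if $L_\alpha(\mathbf y')\ge L_\alpha(\mathbf y)$ for all $\alpha$ (Ogryczak and Ruszczyński [17]; see also Rockafellar and Uryasev [19]).

The minimum in (2) is attained by filling the scenarios greedily in increasing order of outcomes. Let $\mathcal A$ be the set of numbers $p(S)=\sum_{i\in S}p_i$ for nonempty $S\subseteq I$. Then $L_\alpha(\mathbf y)$ is linear in $\alpha$ between consecutive points of $\mathcal A\cup\{0\}$. Hence the equitably efficient portfolios are the efficient solutions for the criteria $L_\alpha(\mathbf{Rx})$, $\alpha\in\mathcal A$.

We also use the mean less Gini's mean difference (Yitzhaki [24]),
$$M(\mathbf y)=\sum_{i,l\in I}p_ip_l\min\{y_i,y_l\}=2\int_0^1L_\alpha(\mathbf y)\,d\alpha=\sum_{\alpha\in\mathcal A}\tau_\alpha L_\alpha(\mathbf y).\tag{3}$$
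The first two expressions both equal the integral of the quantile function against $2(1-\alpha)$. The last is the trapezoid rule, so the numbers $\tau_\alpha$ are positive and independent of $\mathbf y$.

Consider the objective functions
$$U(\mathbf y)=\gamma M(\mathbf y)+\sum_{j=1}^d c_jL_{\alpha_j}(\mathbf y),\qquad\gamma>0,\ c_j\ge0,\ 0\le\alpha_j\le1.\tag{4}$$
The next proposition is a standard argument of Carathéodory type (cf. Ehrgott and Nickel [4]). We include the proof because we need the bound in part (c).

**Proposition 1.**

(a) Every maximizer of $U(\mathbf{Rx})$ over $Q$, with $U$ as in (4), is equitably efficient.

(b) Every equitably efficient portfolio maximizes a function (4) with all $\alpha_j\in\mathcal A$.

(c) Suppose the instance has precision $B$ and $N\mathbf p$ is integer for a positive integer $N\le2^B$. Then $\gamma$ and the $c_j$ in (b) may be chosen as integers smaller than $2^\beta$, where $\beta=\lceil n(3B+1+\log n)\rceil$.

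*Proof.* By (3), $\mathbf y'\succ\mathbf y$ implies $U(\mathbf y')>U(\mathbf y)$. This gives (a).

Let $\mathbf x^0$ be equitably efficient and $\mathbf y^0=\mathbf{Rx}^0$. By the weighting theorem, $\mathbf x^0$ maximizes $\sum_{\alpha\in\mathcal A} w_\alpha L_\alpha$ with all $w_\alpha>0$. After scaling we may assume $w_\alpha>\tau_\alpha$ for all $\alpha$. Thus $\mathbf x^0$ maximizes
$$M+\sum_{\alpha\in\mathcal A}(w_\alpha-\tau_\alpha)L_\alpha.\tag{5}$$

Each of the functions $M$ and $L_\alpha$, $\alpha\in\mathcal A$, is a minimum of finitely many linear forms $\boldsymbol\pi\cdot\mathbf y$ with $\boldsymbol\pi\ge\mathbf 0$ and $\sum_i\pi_i\le1$. For $M$ one chooses a member of each pair in (3), and for $L_\alpha$ one takes the vertices in (2). If $N\mathbf p$ is integer, then so are all these vectors $N^2\boldsymbol\pi$.

Let $V_0$ and $V_\alpha$ be the sets of forms attaining the respective minima at $\mathbf y^0$. Let $\mathbf n_l$ be the inner normals of the inequalities of $Q$ active at $\mathbf x^0$; they are rows of $\mathbf A$ or unit vectors. Define $\mathbf E:\mathbb R^n\to\mathbb R^d$ by $(\mathbf{Ez})_j=z_j-z_n$. Its kernel is spanned by the normal of the budget equation. By the optimality conditions for concave maximization, $\mathbf x^0$ maximizes $M+\sum_\alpha c_\alpha L_\alpha$, with $c_\alpha\ge0$, if and only if the system
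$$\sum_{\boldsymbol\pi\in V_0}\eta_{\boldsymbol\pi}\mathbf{ER}^{\mathrm T}\boldsymbol\pi+\sum_{\alpha\in\mathcal A}\sum_{\boldsymbol\pi\in V_\alpha}\eta_{\alpha\boldsymbol\pi}\mathbf{ER}^{\mathrm T}\boldsymbol\pi+\sum_l\nu_l\mathbf{En}_l=\mathbf 0,\qquad\sum_{\boldsymbol\pi\in V_0}\eta_{\boldsymbol\pi}=1\tag{6}$$
has a nonnegative solution with $\sum_{\boldsymbol\pi}\eta_{\alpha\boldsymbol\pi}=c_\alpha$ for every $\alpha$.

By (5), the $n$ equations (6) have a nonnegative solution, and hence a basic one. It has at most $n$ positive components, and at least one of them belongs to $V_0$. So at most $d$ of the resulting numbers $c_\alpha$ are positive. This proves (b).

For (c), multiply the first $d$ equations by $N^2D$ and absorb this factor into the variables $\nu_l$. All coefficients become integers of absolute value at most $H=2^{3B+1}$. By Cramer's rule, the components of a basic solution have a common denominator $\Delta\le n!H^n$ and numerators at most $n!H^n$. Multiplying the objective by $\Delta$ gives integer weights not exceeding $n\cdot n!H^n<(nH)^n\le2^\beta$. □

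The levels $\alpha_j$ in proposition 1 depend on the portfolio, so no fixed choice of them will do. However, in (2) the level is only a ratio of the weights given to $t$ and to $F_{\mathbf y}(t)$. We may therefore treat $t$ as a decision variable and let the weights choose the level. This leads to the constraints
$$\begin{aligned}&-1\le t_j\le1,\quad 0\le f_{ij}\le2,\quad f_{ij}\ge t_j-y_i&&\text{for } i\in I,\ j=1,\dots,d,\\&-1\le v_{il}\le y_i,\quad v_{il}\le y_l&&\text{for } i,l\in I,\end{aligned}\tag{7}$$
and to the $2n-1$ criteria
$$z_0=\sum_{i,l}p_ip_lv_{il},\qquad z_j=t_j-\sum_ip_if_{ij},\qquad z_{d+j}=-\sum_ip_if_{ij}\qquad(j=1,\dots,d).\tag{8}$$
The size is $O(m^2)$. For $\mathbf y\in[-1,1]^m$, all the criteria lie in $[-3,3]$.

For weights $\boldsymbol\omega=(\omega_0,\dots,\omega_{2d})\ge\mathbf 0$, put
$$\gamma=\omega_0,\qquad c_j=\omega_j+\omega_{d+j},\qquad\alpha_j=\omega_j/c_j,\tag{9}$$
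with $\alpha_j$ arbitrary if $c_j=0$. Let $U_{\boldsymbol\omega}$ be the corresponding expression (4). Since $\omega_jz_j+\omega_{d+j}z_{d+j}=c_j(\alpha_jt_j-\sum_ip_if_{ij})$, formulas (2) and (3) give
$$\max\{\boldsymbol\omega\cdot\mathbf z:\ (7),(8)\}=U_{\boldsymbol\omega}(\mathbf y)\qquad\text{for every fixed }\mathbf y\in[-1,1]^m.\tag{10}$$

**Proposition 2.** For arbitrary probabilities, the model (7)–(8) is exact for every instance.

*Proof.* By (10) and the weighting theorem, the model generates the maximizers of the functions (4) with all $c_j>0$ and $0<\alpha_j<1$. These are equitably efficient by proposition 1(a).

Conversely, let $\mathbf x^0$ maximize (5), and put $\mathbf y^0=\mathbf{Rx}^0$. Let $\alpha'$ be the largest element of $\mathcal A$ below $1$. As $L_\alpha$ is linear in $\alpha$ on $[\alpha',1]$, the terms with levels $\alpha'$ and $1$ merge into one term with a level in $(\alpha',1)$. Hence $\mathbf x^0$ maximizes $M+c\sum_\alpha\kappa_\alpha L_\alpha$, where $c>0$, the $\kappa_\alpha$ are convex coefficients, and all the levels lie in $(0,1)$.

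The superdifferential $\partial L_\alpha(\mathbf y^0)$ is the set of minimizers in (2). The optimality condition reads
$$\mathbf{ER}^{\mathrm T}\boldsymbol\pi^0+c\,\mathbf g+\sum_l\nu_l\mathbf{En}_l=\mathbf 0,$$
where $\boldsymbol\pi^0\in\partial M(\mathbf y^0)$, $\nu_l\ge0$, and $\mathbf g$ lies in the convex hull of
$$\Sigma=\bigcup_{0<\alpha<1}\mathbf{ER}^{\mathrm T}\partial L_\alpha(\mathbf y^0)\subset\mathbb R^d.$$
The set $\Sigma$ is connected. Indeed, each member of the union is convex, and the greedy solution for one fixed ordering of $\mathbf y^0$ gives a continuous curve meeting all of them.

By the Fenchel–Bunt theorem [10, theorem A.1.3.7], every point in the convex hull of a connected subset of $\mathbb R^d$ is a convex combination of $d$ points of that subset. Represent $\mathbf g$ in this way, repeating points if necessary so that all $d$ coefficients are positive. The optimality condition then holds for a function (4) of the required kind. □

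## 3. Reduction of criteria

We now let a short vector of weights $\boldsymbol\lambda$ determine the longer vector $\boldsymbol\omega$ through a piecewise linear map. Let
$$\Lambda_k=\Big\{\boldsymbol\lambda\in\mathbb R^k:\ \lambda_j>0\text{ for all }j,\ \sum_j\lambda_j=1\Big\}.$$
A *circuit* with $T$ gates is a map on $\Lambda_k$ of the form
$$\psi_g=\mathbf a_g\cdot\boldsymbol\lambda+\sum_{h<g}b_{gh}\phi_h,\quad\phi_g=(\psi_g)_+\quad(g=1,\dots,T),\qquad\boldsymbol\omega(\boldsymbol\lambda)=\boldsymbol\Omega\boldsymbol\lambda+\sum_{g=1}^T\phi_g\mathbf o_g,\tag{11}$$
with values in $\mathbb R^{2n-1}$. Additive constants are available because $\sum_j\lambda_j=1$.

The simulation of circuits by linear programs is an old idea (Dobkin et al. [3]). It is closely related to inverse parametric programming (Hempel et al. [8]) and to the representation of rectifier networks by differences of linear programs (Hertrich and Loho [9]). The polytope below is a deformed cube, like those in the worst-case examples of parametric programming (Murty [14], Amenta and Ziegler [1]). What matters here is that its right-hand sides depend on the criteria $\mathbf z$, while the convex function added to the circuit does not.

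For $g=T,T-1,\dots,1$, let $C_g$ be the least integer satisfying
$$C_g\ge3\|\mathbf o_g\|_1+2\sum_{h>g}|b_{hg}|C_h.$$
Add to (7)–(8) the variables $\xi_g$ and the $2T$ inequalities
$$0\le\xi_g\le\bar\xi_g,\qquad\text{where }\ \bar\xi_g=C_g+\mathbf o_g\cdot\mathbf z+\sum_{h>g}b_{hg}\xi_h.\tag{12}$$
Replace the criteria $\mathbf z$ by the $k$ criteria
$$\mathbf G=\boldsymbol\Omega^{\mathrm T}\mathbf z+\sum_{g=1}^T\xi_g\mathbf a_g.\tag{13}$$

**Proposition 3.** Suppose that $\boldsymbol\omega(\boldsymbol\lambda)\ge\mathbf 0$ and $\omega_0(\boldsymbol\lambda)>0$ for all $\boldsymbol\lambda\in\Lambda_k$. Then a portfolio occurs in an efficient solution of the model with constraints (7), (8), (12) and criteria (13) if and only if it maximizes $U_{\boldsymbol\omega(\boldsymbol\lambda)}(\mathbf{Rx})$ over $Q$ for some $\boldsymbol\lambda\in\Lambda_k$. All such portfolios are equitably efficient.

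*Proof.* Fix $\boldsymbol\lambda\in\Lambda_k$ and $\mathbf z\in[-3,3]^{2n-1}$. Substituting $\mathbf a_g\cdot\boldsymbol\lambda=\psi_g-\sum_{h<g}b_{gh}\phi_h$ into (13) and changing the order of summation, we get
$$\begin{aligned}\boldsymbol\lambda\cdot\mathbf G&=(\boldsymbol\Omega\boldsymbol\lambda)\cdot\mathbf z+\sum_g\xi_g\psi_g-\sum_g\phi_g\sum_{h>g}b_{hg}\xi_h\\&=\boldsymbol\omega(\boldsymbol\lambda)\cdot\mathbf z+\sum_gC_g\phi_g+\sum_g\big(\xi_g\psi_g-\bar\xi_g\phi_g\big).\end{aligned}$$
Under (12), every term of the last sum is nonpositive.

All these terms can be made zero at once. For $g=T,\dots,1$, put $\xi_g=\bar\xi_g$ if $\psi_g>0$, and $\xi_g=0$ otherwise. This choice is feasible by downward induction: if $0\le\xi_h\le2C_h$ for all $h>g$, then $|\bar\xi_g-C_g|\le C_g$, and so $0\le\bar\xi_g\le2C_g$.

Together with (10), this shows that for a fixed portfolio $\mathbf x$ the maximum of $\boldsymbol\lambda\cdot\mathbf G$ over the auxiliary variables equals
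$$U_{\boldsymbol\omega(\boldsymbol\lambda)}(\mathbf{Rx})+\sum_gC_g\phi_g(\boldsymbol\lambda).$$
The second term does not depend on $\mathbf x$. The assertions follow from the weighting theorem and proposition 1(a). □

It remains to design circuits that reach enough of the functions (4). We use two building blocks, and write $[t]=t_+-(t-1)_+$ for the truncation of $t$ to $[0,1]$. A truncation costs two gates.

The first block is a *decoder*, based on the idea of Schoenberg's space-filling curve [23]. For $\rho_0\in[0,1]$, let
$$\sigma_l=[3\rho_{l-1}-1],\qquad\rho_l=3\rho_{l-1}-2\sigma_l\qquad(l=1,\dots,K).\tag{14}$$
On the three thirds of $[0,1]$ the second recursion reads $3\rho$, $2-3\rho$ and $3\rho-2$, respectively. So all $\sigma_l$ and $\rho_l$ stay in $[0,1]$. If $\rho_{l-1}=(2e+\rho)/3$ with $e\in\{0,1\}$ and $\rho\in[0,1]$, then $\sigma_l=e$ and $\rho_l=\rho$. By induction, the input
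$$\rho_0=\sum_{l=1}^K2e_l3^{-l}+3^{-K}\rho$$
yields any prescribed binary digits $\sigma_l=e_l$ together with any prescribed *remainder* $\rho_K=\rho\in[0,1]$.

The second block forms the weights. Given $\gamma>0$ and numbers $c_j,\sigma_{ij}\in[0,1]$, it uses $md$ gates to compute
$$\omega_0=\gamma,\qquad\omega_{d+j}=\sum_ip_i(c_j-\sigma_{ij})_+,\qquad\omega_j=c_j-\omega_{d+j}.\tag{15}$$
These weights are always nonnegative. If $\sigma_{ij}=1$ for $i\in S_j$ and $\sigma_{ij}=0$ otherwise, then $\omega_j=c_jp(S_j)$. In that case (9) returns $\gamma$, $c_j$ and $\alpha_j=p(S_j)$.

**Proposition 4.** For arbitrary real probabilities there is a model with $n$ criteria and size $O(m^2)$ which is exact for every instance.

*Proof.* For $\boldsymbol\lambda\in\Lambda_n$, put
$$\gamma=[2n\lambda_n],\qquad\chi_j=[2n\lambda_j-1]\quad(j=1,\dots,n-2).$$
Apply the decoder to $\chi_1$ to get $md$ digits $\sigma_{ij}$, and let $c_1$ be its remainder. Put
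$$c_j=\chi_j\quad(2\le j\le d-1),\qquad c_d=\Big(1-\gamma-\sum_{j<d}c_j\Big)_+,$$
and apply (15). The circuit has $O(mn)$ gates and satisfies the assumptions of proposition 3.

Take an equitably efficient portfolio and the function (4) given by proposition 1(b). Scale the function so that $\gamma+\sum_jc_j=1$, and write its levels as $\alpha_j=p(S_j)$. Choose $\chi_1$ so that the decoder returns the indicators of the sets $S_j$ and the remainder $c_1$. Let $\chi_j=c_j$ for $2\le j\le d-1$, and set
$$\lambda_n=\frac{\gamma}{2n},\qquad\lambda_j=\frac{1+\chi_j}{2n}\quad(j=1,\dots,n-2).$$
These numbers are positive, and their sum is at most $(n-2)/n+1/(2n)<1$. So a positive $\lambda_{n-1}$ completes them to a point of $\Lambda_n$. At this point $U_{\boldsymbol\omega(\boldsymbol\lambda)}$ is the given function, and proposition 3 gives exactness. □

## 4. Bicriteria approach

For data of finite precision, proposition 1(c) allows the decoder to supply the weights as well as the levels.

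**Proposition 5.** Let the probabilities have a common denominator at most $2^B$, and let $2\le k\le n-1$. There is a model with $k$ criteria and size
$$O\big(m^2+n(n-k)(B+\log n)\big)$$
which is exact for every instance of precision $B$. It can be constructed in time polynomial in $m$ and $B$.

*Proof.* For $\boldsymbol\lambda\in\Lambda_k$, put $\chi_j=[2k\lambda_j-1]$ for $j=1,\dots,k-1$. Apply the decoder to $\chi_1$ to get $md+(n-k+1)\beta$ digits, with $\beta$ as in proposition 1(c). The digits are denoted by $\sigma_{ij}$ for $i\in I$ and $1\le j\le d$, and by $\sigma'_{jl}$ for $j\in\{0,k,k+1,\dots,d\}$ and $0\le l<\beta$.

Let $c_1$ be the remainder and $c_j=\chi_j$ for $2\le j\le k-1$. Further, put
$$\gamma=2^{-\beta}\Big(1+\sum_{l=0}^{\beta-1}2^l\sigma'_{0l}\Big),\qquad c_j=2^{-\beta}\sum_{l=0}^{\beta-1}2^l\sigma'_{jl}\quad(k\le j\le d),$$
and apply (15). For every $\boldsymbol\lambda$ we have $\gamma>0$ and $c_j\in[0,1]$, so proposition 3 applies. The number of gates is $O(mn+(n-k)\beta)$, which gives the stated size.

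Take an equitably efficient portfolio and the function (4) given by proposition 1(c), divided by $2^\beta$. Its sets $S_j$ and its weights $\gamma,c_k,\dots,c_d$ correspond to a choice of binary digits, and its weights $c_1,\dots,c_{k-1}$ lie in $[0,1]$. So the circuit produces this function for some $\boldsymbol\chi\in[0,1]^{k-1}$. That vector is attained at
$$\lambda_j=\frac{1+\chi_j}{2k}\quad(j<k),\qquad\lambda_k=1-\sum_{j<k}\lambda_j\ge\frac1k.$$
Hence the model is exact.

Finally, the coefficients in (11) result from expanding the linear recursion in (14) and the formulas above. They are rationals of polynomial length. The length of the integers $C_g$ grows by a polynomial amount from one gate to the next, so it is polynomial as well. □

**Corollary 1.** If the probabilities have a common denominator at most $2^B$, there is a bicriteria linear programming model of size $O(m^2+n^2(B+\log n))$ which is exact for every instance of precision $B$.

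We can now sharpen proposition 6 of [15]. Let $p_i=1/m$, and let $\theta_1(\mathbf y)\le\dots\le\theta_m(\mathbf y)$ be the ordered outcomes. Then
$$M(\mathbf y)=\sum_i\frac{2(m-i)+1}{m^2}\,\theta_i(\mathbf y),\qquad L_\alpha(\mathbf y)=\sum_i\min\Big\{\frac1m,\Big(\alpha-\frac{i-1}m\Big)_+\Big\}\,\theta_i(\mathbf y).$$
So $U_{\boldsymbol\omega}$ is the OWA aggregation with the weights
$$w_i=\gamma\,\frac{2(m-i)+1}{m^2}+\sum_{j=1}^d\min\Big\{\frac{c_j}m,\Big(\omega_j-\frac{i-1}mc_j\Big)_+\Big\}.\tag{16}$$
They are positive and strictly decreasing in $i$ whenever $\gamma>0$ and $\boldsymbol\omega\ge\mathbf 0$. Let $\mathbf w(\lambda)$ be the vector (16) produced by the circuit of proposition 5 with $k=2$ at the point $(\lambda,1-\lambda)$. This piecewise linear curve depends only on $m$, $n$ and $B$.

**Corollary 2.** Let the scenarios be equally probable and $m\le2^B$. In any instance of precision $B$, a portfolio is equitably efficient if and only if it maximizes $\sum_iw_i(\lambda)\theta_i(\mathbf{Rx})$ over $Q$ for some $0<\lambda<1$. For each $\lambda$, these maximizers are exactly the portfolios optimal for the linear objective $\lambda G_1+(1-\lambda)G_2$ in the model of corollary 1.

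## 5. Lower bounds

The results of this section hold for every fixed vector of positive probabilities. They use only instances without side constraints. We number the scenarios so that $p_1\le\dots\le p_m$. For vectors with strictly increasing coordinates, the Lorenz curves have common breakpoints, and therefore
$$\mathbf y'\succeq\mathbf y\iff\sum_{i\le l}p_i(y_i'-y_i)\ge0\quad\text{for }l=1,\dots,m.\tag{17}$$

First we note that the number $m$ in [15] cannot be lowered with criteria that depend on the outcomes alone.

**Proposition 6.** Let $\mathbf g:[-1,1]^m\to\mathbb R^k$ be continuous and piecewise linear with finitely many pieces. Suppose that, for every instance, the efficient solutions of $\max\{\mathbf g(\mathbf{Rx}):\mathbf x\in Q\}$ are the equitably efficient portfolios. Then $k\ge m$.

*Proof.* Choose $\mathbf y$ in the interior of the cube, with strictly increasing coordinates, such that $\mathbf g$ is affine near $\mathbf y$. Let $\boldsymbol\Gamma$ be its linear part there. For small $\mathbf h$, consider an instance whose attainable set is the segment from $\mathbf y$ to $\mathbf y+\mathbf h$.

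By (17), $\mathbf y$ is dominated in this instance exactly when $\mathbf h\in C\setminus\{\mathbf 0\}$, where $C=\{\mathbf h:\sum_{i\le l}p_ih_i\ge0\text{ for all }l\}$. Hence
$$C\setminus\{\mathbf 0\}=\{\mathbf h:\ \boldsymbol\Gamma\mathbf h\ge\mathbf 0,\ \boldsymbol\Gamma\mathbf h\ne\mathbf 0\}.$$
Since $C$ contains no line, $\boldsymbol\Gamma$ is injective, and so $C=\{\mathbf h:\boldsymbol\Gamma\mathbf h\ge\mathbf 0\}$. The cone $C$ has $m$ facets, so $k\ge m$. □

We turn to models with auxiliary variables. Fix $0<\delta\le1/m$ and put $y^0_i=(i-1)\delta$. Identify $\mathbb R^n$ with the subspace of the first $n$ coordinates of $\mathbb R^m$. We use two kinds of instances.

The *reference instance* has first column $\mathbf y^0$ and all other columns equal to $\mathbf y^0+\delta\mathbf e_1$, where $\mathbf e_1$ is the first unit vector. The vector $\mathbf y^0$ is dominated in this instance.

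A *test instance* is associated with a vector $\mathbf w\in\mathbb R^n$ such that $w_1>\dots>w_n>0$. Its columns are $\mathbf y^0,\mathbf y^0+\mathbf h^1,\dots,\mathbf y^0+\mathbf h^d$, where the $\mathbf h^j$ form a basis of $\mathbf w^\perp\subset\mathbb R^n$ and $\|\mathbf h^j\|_\infty\le\delta/3$.

In a test instance every portfolio is equitably efficient. Indeed, all attainable vectors have strictly increasing coordinates. If $\mathbf y'\succeq\mathbf y$ for two of them, then the sums $S_l$ in (17) are nonnegative, and
$$0=\mathbf w\cdot(\mathbf y'-\mathbf y)=\sum_{l<n}\Big(\frac{w_l}{p_l}-\frac{w_{l+1}}{p_{l+1}}\Big)S_l+\frac{w_n}{p_n}S_n.$$
All the coefficients are positive. So $S_1=\dots=S_n=0$ and $\mathbf y'=\mathbf y$.

The following argument counts faces, as does Goemans' lower bound [7].

**Proposition 7.** Let a model with $k$ criteria and size $s$ be exact for the reference instance. Then there are at most $2^s$ linear subspaces of $\mathbb R^n$, each of dimension at most $k$, whose union contains every $\mathbf w$ having a test instance for which the model is exact.

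*Proof.* Let $P'=\{(\mathbf y,\mathbf u)\in P:\mathbf y-\mathbf y^0\in\mathbb R^n\}$. This polyhedron has at most $2^s$ nonempty faces. For such a face $\Phi$, let $T_\Phi$ be the linear space parallel to its affine hull. Write $\operatorname{pr}$ for the projection onto $\mathbf y$, so that $\operatorname{pr}T_\Phi\subseteq\mathbb R^n$. We define a subspace $W_\Phi$ of dimension at most $k$ as follows.

- If $\operatorname{pr}T_\Phi$ is a hyperplane of $\mathbb R^n$, then $W_\Phi$ is its normal line.
- If $\operatorname{pr}T_\Phi=\mathbb R^n$, fix a linear right inverse $\mathbf J:\mathbb R^n\to T_\Phi$ of $\operatorname{pr}$, and let $W_\Phi=\{(\mathbf{GJ})^{\mathrm T}\boldsymbol\lambda:\boldsymbol\lambda\in\mathbb R^k\}$.
- Otherwise $W_\Phi=\{\mathbf 0\}$.

Suppose the model is exact for a test instance of $\mathbf w$. Let $Y$ be the $d$-dimensional simplex spanned by the columns of that instance. For $\boldsymbol\lambda\in\Lambda_k$, consider the set of maximizers of $\boldsymbol\lambda\cdot\mathbf G$ on $P'\cap\{\mathbf y\in Y\}$. There are finitely many such sets. Their projections are closed polyhedra, and they cover $Y$ by exactness and the weighting theorem. The projections that miss $\mathbf y^0$ also miss a neighborhood of it. Hence, for some $\boldsymbol\lambda$, the projection of the optimal set $O$ contains $\mathbf y^0$ and has dimension $d$.

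A relative interior point of $O$ projects into the relative interior of $Y$. By convexity, it maximizes $\boldsymbol\lambda\cdot\mathbf G$ on the whole of $P'\cap\{\mathbf w\cdot(\mathbf y-\mathbf y^0)=0\}$. By linear programming duality, there is a scalar $\nu$ such that this point maximizes
$$\boldsymbol\lambda\cdot\mathbf G(\mathbf y,\mathbf u)-\nu\,\mathbf w\cdot(\mathbf y-\mathbf y^0)\tag{18}$$
on $P'$. Let $\Phi$ be the face of all maximizers of (18). Since (18) is constant on $O$, we have $O\subseteq\Phi$, and thus $\operatorname{pr}T_\Phi\supseteq\mathbf w^\perp$.

If $\nu=0$, then a point of $O$ lying over $\mathbf y^0$ maximizes $\boldsymbol\lambda\cdot\mathbf G$ on $P'$. It gives an efficient solution of (1) for the reference instance, contrary to exactness. So $\nu\ne0$.

If $\operatorname{pr}T_\Phi=\mathbf w^\perp$, then $\mathbf w\in W_\Phi$. Otherwise $\operatorname{pr}T_\Phi=\mathbb R^n$. As (18) is constant on $\Phi$, we get $\boldsymbol\lambda\cdot\mathbf{GJh}=\nu\,\mathbf w\cdot\mathbf h$ for all $\mathbf h\in\mathbb R^n$. Again $\mathbf w\in W_\Phi$. □

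Every $\mathbf w$ in the open cone $w_1>\dots>w_n>0$ has a test instance, and finitely many proper subspaces cannot cover this cone. Together with proposition 4, this gives the following.

**Corollary 3.** For every vector of positive probabilities, the least number of criteria in a model exact for all instances is $n$.

For finite precision we need many vectors $\mathbf w$ whose orthogonal complements have short integer bases. We use Banaszczyk's transference theorem [2]: if every nonzero vector in the dual of a full-rank lattice in $\mathbb R^d$ has Euclidean length at least $\varepsilon$, then the lattice contains $d$ linearly independent vectors of length at most $d/\varepsilon$.

**Proposition 8.** If a model with $k<n$ criteria is exact for every instance of precision $B$, then its size satisfies
$$s\ge(n-k)(n-1)(B-4\log m-8).$$
If $2^B\ge6m$, no such model exists for $k=1$.

*Proof.* For the first assertion we may assume $B>4\log m+8$. Put
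$$\delta=2^{-B}\lfloor2^B/m\rfloor\ge\frac1{2m},\qquad K=\frac{2^B}{18mn^3}\ge12.$$
The reference instance has precision $B$. By Bertrand's postulate, there is a prime $q$ with $K^d/4<q\le K^d/2$. Since $d\ge2$, we have $q\ge3K$.

Consider the $q^d$ integer vectors $\mathbf w$ with
$$w_n=q,\qquad(n-j)q<w_j\le(n-j+1)q\quad(j=1,\dots,d).$$
Their coordinates are positive and strictly decreasing. To each of them attach the lattice
$$\Big\{\mathbf h\in\mathbb Z^d:\ \sum_{j\le d}w_jh_j\equiv0\pmod q\Big\}.$$
Its dual is $\mathbb Z^d+\mathbb Z\,(w_1,\dots,w_d)/q$. Call $\mathbf w$ *good* if every nonzero dual vector has maximum norm at least $\varepsilon=1/(3K)$.

If $\mathbf w$ is not good, then for some $a\in\{1,\dots,q-1\}$ all the numbers $aw_j/q$, $j\le d$, lie within $\varepsilon$ of integers. For fixed $a$ and uniformly random $\mathbf w$, the residues of the $aw_j$ modulo $q$ are independent and uniform. At most $2\varepsilon q+1\le q/K$ residues meet the condition. So the fraction of vectors that are not good is at most $qK^{-d}\le1/2$.

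For a good $\mathbf w$, the transference theorem gives $d$ independent lattice vectors of length at most $3Kd$. Extend each of them by the integer $h_n=-\sum_{j\le d}w_jh_j/q$. Since $w_j\le nq$, we obtain an integer basis of $\mathbf w^\perp$ with entries of absolute value at most $3Kn^3$. After multiplication by $2^{-B}$, these entries are at most $1/(6m)\le\delta/3$. Thus every good $\mathbf w$ has a test instance of precision $B$.

A subspace of dimension at most $k$ meets the hyperplane $w_n=q$ in an affine set of dimension at most $k-1$. On this set, some $k-1$ or fewer coordinates determine the others. So the subspace contains at most $q^{k-1}$ of our vectors. Proposition 7 now gives $2^sq^{k-1}\ge q^d/2$. Hence
$$s\ge(n-k)\log q-1\ge(n-k)(d\log K-3)\ge(n-k)\,d\,\big(\log K-\tfrac32\big).$$
As $\log K\ge B-4\log m-\log18$, the bound follows.

Finally, let $k=1$ and $2^B\ge6m$. Keep the same formula for $\delta$, and put $\eta=2^{-B}$, so that $\delta\ge6\eta$. The vectors
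$$\mathbf y^0,\qquad\mathbf y^1=\mathbf y^0+\eta\mathbf e_1,\qquad\mathbf y^2=\mathbf y^0+2\eta\mathbf e_1-3\eta\mathbf e_2$$
have strictly increasing coordinates. Let $V(\mathbf y)$ be the optimal value of the single criterion over the auxiliary variables.

Consider the instances whose attainable sets are the segments $[\mathbf y^0,\mathbf y^2]$ and $[\mathbf y^1,\mathbf y^2]$. Along either segment the first two sums in (17) have opposite signs, because $p_1\le p_2$. So all their points are nondominated, and exactness forces $V(\mathbf y^0)=V(\mathbf y^2)=V(\mathbf y^1)$, with these values attained. On the segment $[\mathbf y^0,\mathbf y^1]$ the model must accept $\mathbf y^1$. It then also accepts the dominated vector $\mathbf y^0$, a contradiction. □

For $B\ge4m^2$ we have $4\log m+8\le B/2$. Propositions 5 and 8 therefore match up to an absolute constant.

**Corollary 4.** Let $B\ge4m^2$, and let the probabilities have a common denominator at most $2^B$. Among the models exact for all instances of precision $B$, the least number of criteria is two. For $2\le k\le n-1$, the least size of such a model with $k$ criteria is $\Theta(n(n-k)B)$.

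## 6. Conclusions and further research

The model of [15] has one criterion for each of $m$ equally probable scenarios, and this cannot be improved with piecewise linear criteria depending on the outcomes alone. Auxiliary variables change the situation. For $3\le n\le m$, without short sales and with normalized returns, the least number of criteria is the number of securities, for any scenario probabilities. For data of $B$-bit precision it drops to two. When $B\ge4m^2$, each criterion saved below $n$ costs on the order of $nB$ inequalities.

The gain is in the number of criteria and in the generality of the probabilities, and not in the number of constraints. The criteria of sections 3 and 4 are not measures of mean and risk. Their coefficients have polynomial length for rational probabilities but are very large, and no claim is made about their behavior in floating point arithmetic. The model of section 2 is free of these drawbacks. Its coefficients are small, and its $2n-1$ criteria are the mean less Gini's mean difference together with truncated means and shortfalls at variable targets. It seems the natural candidate for interactive methods, although we have not tested it computationally.

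Two questions remain open. One is whether $n$ criteria can be attained by a model of polynomial size with comparably small coefficients and a direct financial meaning. The other is how far the term $m^2$ in the size bounds can be reduced for arbitrary probabilities.
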